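# Limits of Lipschitz Motion Prediction for Unicycle Headway Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Headway control steers a unicycle robot by assigning linear dynamics to a point ahead of it. A fixed headway distance leaves an offset at the goal. İşleyen, van de Wouw and Arslan remove this offset by setting the headway distance to $\kappa\in(0,1)$ times the distance to the goal, and they enlarge their trajectory bound to make it Lipschitz continuous. In this paper, we show that some enlargement is unavoidable and determine how much. For every smooth, nonsingular, position-dependent headway distance without offset, the closed-loop path is at best $1/2$-Hölder in the initial orientation. For the adaptive headway controller, the exponent is exactly $\kappa/(1+\kappa)$. For that controller, the least worst-case error of an $L$-Lipschitz motion prediction, measured from the convex hull of the path, is $(C_\kappa+o(1))L^{-\kappa}$ as $L\to\infty$. We compute $C_\kappa$ and attain it with a convex, positively inclusive prediction. Finally, we show that placing the headway point on a logarithmic spiral gives a controller without offset whose exact path is itself a Lipschitz prediction.

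## I. Introduction

A mobile robot can certify its safety by enclosing its future closed-loop motion in a set and measuring the distance from that set to obstacles. When this distance is fed back into the dynamics, as in a time governor [2], the set should be both accurate and Lipschitz continuous in the robot state.

In this paper, we show that these two requirements conflict for headway controllers that reach the goal exactly, even when the control is smooth away from the goal. A robot facing directly away from the goal reverses along a straight line. A slightly misaligned robot instead swings sideways and turns around, and the width of the swing is a fractional power of the misalignment. For the controller of [1] with $\kappa=1/2$, a misalignment $\delta$ at distance $r$ gives a swing asymptotic to $r(9\delta/64)^{1/3}$. At one milliradian, this expression is about 5% of $r$.

### A. Motivation and Relevant Literature

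Feedback linearization through a point at a fixed distance ahead of the robot is classical [6], but it stops the robot short of the goal. İşleyen, van de Wouw and Arslan [1] obtain exact convergence with an adaptive headway distance and bound the resulting motion by a triangle. This triangle jumps when the goal passes behind the robot, so they enlarge it symmetrically. They use forward simulation as the ground truth for comparison. This leaves open whether the enlargement is caused by the triangle, by their choice of headway distance, or by headway control itself.

Related predictions include cones for forward control [3], diamonds for angular feedback linearization [4], and convex hulls of four points for dual-headway control on restricted domains [5]. The diamonds of [4] are also symmetrized, but there the controller itself switches and the exact motion can jump. These works give upper bounds. We know of no earlier lower bound on the error of Lipschitz prediction for headway control.

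With a fixed headway distance, the robot and its headway point move like the rear and front wheels of a bicycle. The cusps of the rear track and the exponential instability of backward motion are well understood [7]. It is also classical that passage near a saddle produces a power law whose exponent is a ratio of rates. In this paper, we bound that exponent for whole classes of variable headway distances and determine its cost for motion prediction.

### B. Contributions and Organization of the Paper

In Section II, we define general headway controllers and bound the width of their turns from below. In Section III, we derive a tradeoff between offset, prediction error and Lipschitz constant, and we extend the Hölder obstruction to nonspiraling reference dynamics. In Section IV, we find the asymptotically optimal prediction error for the controller of [1] and show that the apex angle of its triangle cannot be reduced when the goal is directly behind the robot. In Section V, we give the spiral example. We conclude in Section VI.

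## II. Unicycle Headway Control and Motion Prediction

In this section, we specify the controllers and predictions under study and describe the geometry of backward motion.

### A. Kinematic Unicycle Robot Model

We identify the plane with $\mathbb C$ and place the goal at the origin. The position $x\in\mathbb C$ and orientation $\theta\in\mathbb R/2\pi\mathbb Z$ obey

$$\dot x=ve^{i\theta},\qquad \dot\theta=\omega ,$$

with control inputs $v,\omega\in\mathbb R$.

### B. Control with a General Headway Distance

A continuous headway distance $\varepsilon(x,\theta)\ge0$ defines the headway point $h=x+\varepsilon e^{i\theta}$. The controller imposes $\dot h=-h$; a different positive gain only rescales time. Define

$$\gamma=\theta-\arg h,\qquad p=\tfrac{d}{ds}\,\varepsilon(x+se^{i\theta},\theta)\big|_{s=0}.$$

Since $\dot h=(v+\dot\varepsilon+i\varepsilon\omega)e^{i\theta}$ and $\arg h$ is constant, the closed loop satisfies

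$$v+\dot\varepsilon=-|h|\cos\gamma,\qquad \dot\gamma=\omega=\frac{|h|}{\varepsilon}\sin\gamma,\qquad \dot\varepsilon=pv+\omega\,\partial_\theta\varepsilon. \tag{1}$$

The robot rests when $h=0$. We call $\varepsilon$ *admissible* if:

- On $\{h\ne0\}$, it is positive and $C^2$ with $p>-1$, so that (1) determines $v$ and $\omega$.
- Solutions starting in $\{h\neq 0\}$ exist for all $t\ge0$, and the *offset* $\eta$, the supremum of $\limsup_{t\to\infty}|x(t)|$ over these solutions, is finite.

An admissible $\varepsilon$ has *type* $(\kappa,Q)$, where $\kappa>0$ and $Q\ge0$, if on $\{h\neq0\}$

$$p\le\kappa,\qquad |\partial_\theta\varepsilon|\le Q\,\varepsilon\,(1+p).$$

Throughout, we write

$$\alpha=\frac{\kappa}{1+\kappa}.$$

The adaptive distance $\varepsilon=\kappa|x|$ of [1], with $0<\kappa<1$, satisfies $|p|\le\kappa$ and $(1-\kappa)|x|\le|h|\le(1+\kappa)|x|$. It therefore has type $(\kappa,0)$ and $\eta=0$.

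Every admissible distance that depends only on position has type $(1,0)$. Indeed, where $\varepsilon(x)>0$, the inequality $p>-1$ holds for all but at most one orientation, so $|\nabla\varepsilon|\le1$.

An admissible distance of the form $|x|\chi(\theta-\arg x)$, with $\chi$ smooth and positive and $p>-1$ for all $x\ne0$, has some type by compactness of the circle.

### C. Feedback Motion Prediction

Let $\Gamma(x,\theta)$ be the closure of the position trajectory starting from $(x,\theta)$. A *motion prediction* assigns to each state a compact set $M(x,\theta)\supseteq\Gamma(x,\theta)$. We call it *$L$-Lipschitz* if

$$d_H\big(M(x,\theta),M(x,\theta')\big)\le L\,|x|\,|\theta-\theta'|\qquad\text{for all }x,\theta,\theta',$$

where $d_H$ is the Hausdorff distance. Equivalently, the distance from $M$ to every obstacle point obeys this bound. The *error* of $M$ is

$$E(M)=\sup_{x\ne0,\ \theta}\ \max_{y\in M(x,\theta)}\frac{\operatorname{dist}\big(y,\operatorname{conv}\Gamma(x,\theta)\big)}{|x|}.$$

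Using the convex hull avoids charging a prediction for being convex. Our lower bounds do not assume that $M$ is convex, and they also hold for the larger error measured from $\Gamma$ itself.

### D. Geometric Properties of Backward Motion

The subscript $0$ denotes initial values. The subscript $c$ denotes values at the *turning point*, where $\gamma=\pi/2$. There, the robot is at distance $\varepsilon_c$ from the line along which the headway point moves.

**Lemma 1** (Turning Width). *Let $\varepsilon$ have type $(\kappa,Q)$ and let $0<\gamma_0<\pi/2$. As long as $\gamma\le\pi/2$,*

$$\varepsilon\ \ge\ e^{-\pi Q/2}\,\varepsilon_0\sin^\alpha\gamma_0 .$$

*If the right side exceeds $\eta$, the turning point is reached in finite time.*

*Proof.* See Appendix A. ∎

**Lemma 2** (Separation from Straight Backward Motion). *Let $\varepsilon$ be admissible. Start from $(r,\delta)$ with $r>0$ and $0<\delta\le\pi/2$. Then $0<\gamma_0<\pi/2$ and $|h_0|\sin\gamma_0=r\sin\delta$. If the turning point is reached, then*

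$$\operatorname{dist}\big(x_c,\operatorname{conv}\Gamma(r,0)\big)\ \ge\ \varepsilon_c-\varepsilon_0\sin\gamma_0 .$$

*Proof.* See Appendix B. ∎

## III. Lower Bounds for General Headway Control

In this section, we consider two ways of redesigning the controller: changing the headway distance and changing the reference dynamics.

### A. Arbitrary Headway Distances

**Proposition 1** (Offset, Error and Lipschitz Constant). *Let $\varepsilon$ have type $(\kappa,Q)$. Fix $x\neq0$ and set*

$$m=\max_\theta\frac{\varepsilon(x,\theta)}{|x|},\qquad \mu=\min\Big\{1,\ e^{-\pi Q/2}\min_\theta\frac{\varepsilon(x,\theta)}{|x|}\Big\}.$$

*Then $\mu>0$, and every $L$-Lipschitz motion prediction satisfies*

$$2E(M)+\frac{\eta}{|x|}\ \ge\ \mu\left(\frac{\mu}{4(1+m)(1+L)}\right)^{\kappa}. \tag{2}$$

*If $\eta=0$, there is $c>0$ such that, for all small $\delta>0$,*

$$d_H\big(\Gamma(x,\arg x+\delta),\,\Gamma(x,\arg x)\big)\ \ge\ c\,\delta^{\alpha}. \tag{3}$$

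*Proof.* If $\varepsilon(x,\theta)=0$, then $h=x\neq0$, contrary to admissibility. Hence $\mu>0$.

Rotate coordinates so that $x=r>0$. For the initial state $(r,\delta)$, put $g=\sin\gamma_0$. By Lemma 2,

$$g\ge\frac{\sin\delta}{1+m}\ge\frac{\delta}{2(1+m)}.$$

Moreover, $g$ is continuous in $\delta$ and tends to zero with $\delta$. It therefore takes every value in $(0,1/(1+m)]$.

If $\eta<r\mu g^\alpha$, Lemmas 1 and 2 give

$$\operatorname{dist}\big(x_c,\operatorname{conv}\Gamma(r,0)\big)\ge r(\mu g^\alpha-mg).$$

For $\eta=0$, this proves (3). Since $x_c\in M(r,\delta)$, the set $M(r,0)$ contains a point within $Lr\delta$ of $x_c$. Thus, whenever $\eta<r\mu g^\alpha$,

$$E(M)\ge\mu g^\alpha-mg-L\delta\ge\mu g^\alpha-2(1+m)(1+L)g .$$

Choose $\delta$ so that $g^{1-\alpha}=\mu/\big(4(1+m)(1+L)\big)$. Then either $\eta/r\ge\mu g^\alpha$ or $E(M)\ge\mu g^\alpha/2$. Since $\alpha/(1-\alpha)=\kappa$, this is (2). ∎

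In particular, for every admissible distance that depends only on position, and any $x\ne0$ with $\varepsilon(x)\le|x|$,

$$(1+L)\Big(2E(M)+\frac\eta{|x|}\Big)\ \ge\ \frac{\varepsilon(x)^2}{8|x|^2}.$$

If such a controller has no offset, its exact motion set is not Hölder continuous with any exponent above $1/2$. Orientation-dependent distances of any type also fail to make it Lipschitz when $\eta=0$, because $\alpha<1$.

### B. Nonspiraling Reference Dynamics

The obstruction persists when the headway point follows a curve, for example one that avoids obstacles.

**Proposition 2** (Curved Headway Motion). *Let $\varepsilon(x)$ be continuous with $\varepsilon(0)=0$. Away from the origin, let it be positive and $C^2$ with $|\nabla\varepsilon|\le\kappa<1$. Impose $\dot h=F(h)$, where $F$ is locally Lipschitz, $F(0)=0$, and all solutions tend to $0$. Suppose that $F/|F|$ has a limit along one nonzero solution. Then, for every $\alpha'>\alpha$, there is a state away from the goal at which $\Gamma$ is not $\alpha'$-Hölder as a function of the state.*

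*Proof.* By contraction, the equation $\mathcal E=\varepsilon(h-\mathcal Ee^{i\theta})$ has a unique solution $\mathcal E(h,\theta)$. We may thus use $(h,\theta)$ as coordinates. For $h\neq0$, the function $\mathcal E$ is positive and $C^2$. With $q=\kappa/(1-\kappa)$, the gradient bound gives

$$\mathcal E\le q|h|,\qquad |\partial_\theta\mathcal E|\le q\mathcal E .$$

Along the given solution, write $\dot h=-Ve^{i\varphi}$ with $V>0$, and rotate coordinates so that $\varphi\to0$. As in (1),

$$\dot\theta=\frac{V\sin(\theta-\varphi)}{\mathcal E(h,\theta)},\qquad v=-\frac{V\cos(\theta-\varphi)}{1+p},\qquad\dot\varepsilon=pv. \tag{4}$$

Choose $\rho\in(0,\pi/6)$ so small that

$$\lambda:=(\cos3\rho-q\sin3\rho)e^{-q\rho}>\frac{\alpha}{\alpha'},\qquad(\cos2\rho-q\sin2\rho)\cos\rho-(1+q)\sin\rho\ge\frac12 .$$

Shift time so that $|\varphi|<\rho$ for $t\ge0$. The interval $[-\rho,\rho]$ is then invariant for the first equation of (4) in backward time. A subsequential limit of the solutions with $\theta(n)=0$, $n\to\infty$, gives a solution $\theta_1$ with $|\theta_1|\le\rho$ for all $t\ge0$. Its position $x_1$ always moves backward, and its headway distance obeys $\dot\varepsilon_1\ge-\alpha V$.

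Let $\theta_2$ solve the same equation with $\theta_2(0)=\theta_1(0)+\delta$, where $0<\delta<\rho$. The two initial states differ by $O(\delta)$, and $\Delta=\theta_2-\theta_1$ stays positive. While $\Delta\le\rho$, the mean value theorem applied to (4) gives

$$\dot\Delta\ge\lambda V\Delta/\varepsilon_1 .$$

Hence $\varepsilon_1\Delta^{\alpha/\lambda}$ is nondecreasing during this period. Since $\varepsilon_1\to0$, there is a first time at which $\Delta=\rho$. At that time, $\varepsilon_1\ge\varepsilon_1(0)(\delta/\rho)^{\alpha/\lambda}$ and

$$x_2-x_1=-\int_{\theta_1}^{\theta_2}(\partial_\theta\mathcal E+i\mathcal E)e^{i\theta}\,d\theta .$$

Put $I=\int_{\theta_1}^{\theta_2}\mathcal E\,d\theta\ge\rho e^{-q\rho}\varepsilon_1$. Then

$$|\operatorname{Im}(x_2-x_1)|\ge(\cos2\rho-q\sin2\rho)I,\qquad|\operatorname{Re}(x_2-x_1)|\le(1+q)I .$$

Consider the $1$-Lipschitz function

$$y\mapsto|\operatorname{Im}(y-x_1)|\cos\rho-|\operatorname{Re}(y-x_1)|\sin\rho .$$

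It is nonpositive on the whole first trajectory, because there $v<0$ and $|\theta_1|\le\rho$. At $x_2$ it is at least $I/2$. The two motion sets are therefore at Hausdorff distance at least $c\,\delta^{\alpha/\lambda}$, with $c>0$ independent of $\delta$. Since $\alpha/\lambda<\alpha'$, the result follows. ∎

## IV. Optimal Motion Prediction for Adaptive Headway Control

In this section, we take $\varepsilon=\kappa|x|$ with fixed $0<\kappa<1$ and $\dot h=-h$, which is the controller of [1]. The letter $C$ denotes constants that depend only on $\kappa$.

### A. Exact Closed-Loop Motion

The law of cosines gives $\varepsilon^2/\kappa^2=|h|^2-2|h|\varepsilon\cos\gamma+\varepsilon^2$. Thus $|h|/\varepsilon=b(\gamma)$, where

$$b(\gamma)=\cos\gamma+\frac{D}{\kappa},\qquad D=\sqrt{1-\kappa^2\sin^2\gamma}.$$

By (1),

$$\dot\gamma=f(\gamma):=b(\gamma)\sin\gamma,\qquad x(t)=h_0e^{-t}w(\gamma(t)),\qquad w(\gamma):=1-\frac{e^{i\gamma}}{b(\gamma)}. \tag{5}$$

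Hence $\Gamma=h\,W(\gamma)$ for a set $W(\gamma)\ni0$ that depends only on $\gamma$, and $W(-\gamma)$ is the complex conjugate of $W(\gamma)$. Since $D\ge|\cos\gamma|$, we have $\operatorname{Re}w\ge1-\alpha>1/2$. We also have $|\operatorname{Im}w|\le C|\gamma|$.

To pass between $\gamma$ and $\theta$, we use $\partial_\theta\gamma=\operatorname{Re}(x/h)$, which gives

$$|h|\,|\partial_\theta\gamma|\le|x|,\qquad |\partial_\theta h|=\kappa|x|. \tag{6}$$

**Lemma 3** (Turning Point). *For $0<\gamma_0\le\pi/2$, we have $x_c=h_0Y(\gamma_0)\zeta$ and $\varepsilon_c=|h_0|Y(\gamma_0)$, where $\zeta=\sqrt{1-\kappa^2}/\kappa-i$ and*

$$Y(\gamma)=\frac{\kappa\,\sin^\alpha\gamma}{(1-\kappa^2)^{1/(2+2\kappa)}}\left(\frac{(D+\kappa\cos\gamma)^\kappa}{D+\cos\gamma}\right)^{\kappa/(1-\kappa^2)} .$$

*Moreover, $Y'=Y/f$, and $Y$ is concave near $0$. As $\gamma\downarrow0$, we have $Y\sim A\gamma^\alpha$ and $Y'\sim\alpha A\gamma^{\alpha-1}$, where*

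$$A=\frac{\kappa}{(1-\kappa^2)^{1/(2+2\kappa)}}\left(\frac{(1+\kappa)^\kappa}{2}\right)^{\kappa/(1-\kappa^2)}. \tag{7}$$

*Proof.* See Appendix C. ∎

**Lemma 4** (Sensitivity). *The flow in (5) satisfies $0<\partial\gamma(t)/\partial\gamma_0\le e^{t/\alpha}$. The set $W(\gamma)$ is $\alpha$-Hölder in $\gamma$, and it is Lipschitz on $[\gamma_1,\pi]$ for each $\gamma_1>0$.*

*Proof.* See Appendix D. ∎

Together with (3) and (6), this shows that the Hölder exponent of $\Gamma$ in the orientation is exactly $\alpha$.

For the next lemma, write $\langle\nu,y\rangle=\operatorname{Re}(\bar\nu y)$ and set $Y(0)=0$.

**Lemma 5** (Support Function). *For a unit vector $\nu=\nu_1+i\nu_2$ and $0\le\gamma\le\pi/2$,*

$$\max_{y\in W(\gamma)}\langle\nu,y\rangle=\max\{\langle\nu,w(\gamma)\rangle,\ \sigma Y(\gamma)\},$$

*where $\sigma$ does not depend on $\gamma$. If $\nu_1,\nu_2>0$, then $0\le\sigma\le\nu_1/\kappa$. Otherwise, $\sigma=\max\{0,\langle\nu,\zeta\rangle\}$.*

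*Proof.* See Appendix E. ∎

### B. Asymptotically Optimal Motion Prediction

The function $Y$ has infinite slope at zero. We replace it there by a tangent line, as in the standard Lipschitz envelope of a scalar function [10]. For small $a>0$, let

$$Y_a(\gamma)=\begin{cases}\max\{0,\ Y(a)+Y'(a)(\gamma-a)\},&\gamma\le a,\\ Y(\gamma),&a\le\gamma\le\pi/2.\end{cases}$$

Since $f(a)\le a/\alpha$, this function vanishes for $\gamma\le-a/\kappa$. As in [1], [4], we cover both turning directions. For $\gamma\in[-\pi,\pi]$, define

$$K_a(\gamma)=\begin{cases}\operatorname{conv}\big(W(\gamma)\cup\{Y_a(\gamma)\zeta,\ Y_a(-\gamma)\bar\zeta\}\big),&|\gamma|\le a/\kappa,\\ \operatorname{conv}W(\gamma),&\text{otherwise}.\end{cases}$$

The two formulas agree for $a/\kappa\le|\gamma|\le\pi/2$. Our prediction is $M_a=hK_a(\gamma)$, with $M_a=\{0\}$ at the goal. It adds two points to the exact convex hull, and only when the goal is almost behind the robot.

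**Proposition 3** (Optimal Prediction Error). *For the adaptive headway controller, let $E^*(L)$ be the infimum of $E(M)$ over all $L$-Lipschitz motion predictions. With $A$ as in (7),*

$$\lim_{L\to\infty}L^\kappa E^*(L)=C_\kappa:=\alpha^\kappa A^{1+\kappa}.$$

*The convex predictions $M_a$ attain this limit as $a\to0$. For small $a$, they are also Lipschitz in $x$ and positively inclusive, that is, nested along closed-loop trajectories.*

For $\kappa=1/2$, the main value simulated in [1], we get $A=2^{-4/3}$ and $E^*(L)\sim1/\sqrt{48L}$.

*Proof.* **Lower bound.** Start from $(r,\delta)$ and let $\delta\downarrow0$. By Lemmas 2 and 3,

$$h_0\to(1+\kappa)r,\qquad\delta\sim(1+\kappa)\gamma_0,\qquad-\operatorname{Im}x_c\sim\varepsilon_c\sim(1+\kappa)rA\gamma_0^\alpha .$$

Take the obstacle point $z=-ir$, which is at distance $r$ from $\Gamma(r,0)=[0,r]$. Since $|x_c|=\varepsilon_c/\kappa$, we have $|x_c-z|=r-(1+o(1))\varepsilon_c$. Hence every $L$-Lipschitz prediction satisfies

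$$r-rE(M)\le\operatorname{dist}(z,M(r,0))\le r-(1+o(1))\varepsilon_c+Lr\delta .$$

Choose $\delta$ so that $\gamma_0=(\alpha A/L)^{1+\kappa}$. Then $L\gamma_0=\alpha A\gamma_0^\alpha$. Using $(1+\kappa)(1-\alpha)=1$, we obtain

$$E(M)\ge(1+o(1))A\gamma_0^\alpha=(C_\kappa+o(1))L^{-\kappa}.$$

**Lipschitz constant of $M_a$.** Fix $\gamma_1\in(0,\pi/2)$ such that $Y$ is concave on $[0,\gamma_1]$ and $Y(\gamma_1)\le\kappa/4$. Let $a<\kappa\gamma_1$. By concavity, $Y_a\ge Y$ on $[0,\gamma_1]$, and $0\le Y_a'\le Y'(a)$ almost everywhere on $[-\gamma_1,\gamma_1]$.

The Hausdorff distance of compact convex sets is the uniform distance of their support functions on unit vectors. By Lemma 5, the support function of $K_a(\gamma)$ in the direction $\nu$, for $0\le\gamma\le\gamma_1$, is

$$k(\gamma)=\max\big\{0,\ \langle\nu,w(\gamma)\rangle,\ Y_a(\gamma)\langle\nu,\zeta\rangle,\ Y_a(-\gamma)\langle\nu,\bar\zeta\rangle,\ \sigma Y(\gamma)\big\},$$

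where the last term is needed only if $\nu_1,\nu_2>0$. The function $k$ is continuous, and it is locally Lipschitz for $\gamma>0$. Almost everywhere, $k'$ equals the derivative of any term attaining the maximum. There are three cases.

- If one of the first two terms attains the maximum, then $|k'|\le C$.
- Suppose the third or fourth term attains a positive maximum. Then $\langle\nu,w\rangle\le Y(\gamma_1)/\kappa$, so $\nu_1\le C\gamma_1^\alpha$. The corresponding factor $\nu_1\operatorname{Re}\zeta\mp\nu_2$ lies in $(0,1+C\gamma_1^\alpha]$. Thus $|k'|\le(1+C\gamma_1^\alpha)Y'(a)$.
- Suppose $\nu_1,\nu_2>0$ and the last term attains the maximum. Then $\nu_1/2-C\gamma\le\sigma Y\le\nu_1/4$. Hence $\nu_1\le C\gamma$, and $0\le k'=\sigma Y/f\le C$.

On $[\gamma_1,\pi]$, Lemma 4 gives a Lipschitz constant independent of $a$. Negative $\gamma$ follows by symmetry. The sets $K_a$ are uniformly bounded, so by (6) the least Lipschitz constant $L_a$ of $M_a$ satisfies

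$$L_a\le(1+C\gamma_1^\alpha)Y'(a)+C',$$

where $C'$ depends only on $\kappa$ and $\gamma_1$. Letting first $a\to0$ and then $\gamma_1\to0$ gives

$$L_a\le(1+o(1))\,\alpha Aa^{\alpha-1}. \tag{8}$$

A change $dx$ of position gives $|h||d\gamma|\le|dh|\le2|dx|$, so $M_a$ is also Lipschitz in $x$.

**Error of $M_a$.** Distance to a convex set is a convex function. By symmetry, it therefore suffices to check the two added points for $0\le\gamma\le a/\kappa$. Both have real part in $[0,Ca^\alpha]$.

- The point $Y_a(-\gamma)\bar\zeta$ has imaginary part in $[0,Y_a(0)]$. The segment $[0,w(\gamma)]$ lies in $\operatorname{conv}W(\gamma)$ and has slope $O(a)$.
- The point $Y_a(\gamma)\zeta$ equals $Y(\gamma)\zeta+s\zeta$, where $0\le s\le Y_a(0)$ by concavity. The segment $[Y(\gamma)\zeta,w(\gamma)]$ lies in $\operatorname{conv}W(\gamma)$ and has slope $O(a^\alpha)$.

Each point is thus within vertical distance $Y_a(0)+O(a^{2\alpha})$ of its segment. Now $Y_a(0)=Y(a)-aY'(a)\sim(1-\alpha)Aa^\alpha$ and $|h|\le(1+\kappa)|x|$. Therefore

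$$E(M_a)\le(1+o(1))Aa^\alpha. \tag{9}$$

Fix $\tau\in(0,1)$ and choose $a$ by $\alpha Aa^{\alpha-1}=\tau L$. For large $L$, (8) shows that $M_a$ is $L$-Lipschitz, and (9) gives $L^\kappa E(M_a)\le\tau^{-\kappa}C_\kappa+o(1)$. Letting $\tau\uparrow1$ proves the limit.

**Positive inclusion.** By symmetry, assume $\gamma_0\ge0$. Along the motion, the sets $\Gamma$ are nested, $\arg h$ is constant, $|h|$ decreases, and $\gamma$ is nondecreasing. Since $M_a$ is convex and contains $0$, it suffices to show that $|h|Y_a(\pm\gamma)$ are nonincreasing while $\gamma\le a/\kappa$.

This is clear for the minus sign, and for both signs if $\gamma_0=0$. If $\gamma_0>0$, then $|h|Y(\gamma)$ is constant because $Y'=Y/f$. The ratio $Y_a/Y$ is nonincreasing because $Y_a\ge Y$ and $0\le Y_a'\le Y'$. Their product $|h|Y_a(\gamma)$ is therefore nonincreasing. ∎

The lower bound uses Lipschitz continuity of the distance to only one obstacle point. In particular, taking $M=\Gamma$ in the same calculation shows that forward simulation lacks the pointwise Lipschitz property that [1] establishes for its circular and triangular predictions.

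The order $L^{-\kappa}$ remains optimal if error is measured from $\Gamma$ rather than its convex hull. To attain it, take the trajectory up to time $T$ together with the disk of radius $e^{-T}|h|/(1-\kappa)$ about the goal. This prediction has error $O(e^{-T})$. By (5), (6) and Lemma 4, it is $O(e^{T/\kappa})$-Lipschitz.

### C. Optimality of the Apex Angle

At the state $(r,0)$, the robot moves along a segment, while the triangular prediction of [1] has vertices $0$ and $r(1\pm i\kappa/\sqrt{1-\kappa^2})$. (We use the extended position as defined in Section II of [1]. The later vertex formulas there print $\sqrt{1-\kappa}$, which gives a larger triangle.) Its angle at the goal is $2\arcsin\kappa$. Proposition 3 shows that the prediction can be made much thinner, but this angle cannot be reduced.

**Proposition 4** (Apex Angle). *Let $M$ be an $L$-Lipschitz motion prediction for the adaptive headway controller, for any finite $L$, and let $r>0$. Every closed convex cone with apex at the goal that contains $M(r,0)$ contains the sector $|\arg y|\le\arcsin\kappa$.*

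*Proof.* As $\delta\downarrow0$, the turning point from $(r,\delta)$ has modulus of order $\delta^\alpha$, and its argument tends to $\arg\zeta=-\arcsin\kappa$. The set $M(r,0)$ contains a point within $Lr\delta=o(\delta^\alpha)$ of it. The cone therefore contains the ray of argument $-\arcsin\kappa$. The states $(r,-\delta)$ give the conjugate ray, and convexity gives the sector. ∎

## V. Example: Exact Lipschitz Prediction via a Spiral Headway Point

In this section, we show that the conflict disappears if the linearizing point may leave the robot's axis. Let $\beta=\theta-\arg x$. The logarithmic spiral

$$s\mapsto x\exp(se^{i\beta})=x+s|x|e^{i\theta}+O(s^2)$$

is tangent to the robot's heading, and the adaptive headway point is its first-order approximation at $s=\kappa$. We take the point on the spiral itself at $s=1$,

$$\tilde h=x\exp(e^{i\beta}),$$

and apply the control

$$v=-|x|\cos\beta,\qquad\omega=\sin\beta\,(1-\cos\beta), \tag{10}$$

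with $v=\omega=0$ at the goal.

The law (10) belongs to the family of polar-coordinate controllers going back to [8]. It is the law of [9, Eqs. (2), (5), (24)] with unit gains and without the term that regulates the final orientation. We add its interpretation as a headway controller and the following bound.

**Proposition 5** (Exact Lipschitz Prediction). *From every state with $x_0\ne0$, the control (10) gives $\dot{\tilde h}=-\tilde h$ and*

$$x(t)=x_0\exp\big(-t+e^{i\beta_0}-e^{i\beta(t)}\big),\qquad\tan\frac{\beta(t)}2=e^t\tan\frac{\beta_0}2,$$

*with $\beta\equiv\pi$ if $\beta_0=\pi$. The distance $|x(t)|$ is nonincreasing and at most $e^{2-t}|x_0|$. The exact motion set $\Gamma$ is a $(1+e/2)$-Lipschitz motion prediction with zero error, and it is also Lipschitz in $x_0$.*

*Proof.* From (10), $\dot x/x=-e^{i\beta}\cos\beta$ and $\dot\beta=\sin\beta$. Hence

$$\dot{\tilde h}/\tilde h=(-\cos\beta+i\sin\beta)e^{i\beta}=-1 .$$

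This gives the formulas and the exponential bound. Write $x(t)=x_0\Phi_t(\beta_0)$ and $J=\partial\beta(t)/\partial\beta_0$. Then

$$|\Phi_t|=\exp\Big(-\int_0^t\cos^2\beta\,ds\Big),\qquad J=\exp\Big(\int_0^t\cos\beta\,ds\Big),\qquad|\Phi_t'|\le|\Phi_t|(1+J).$$

In particular, $|\Phi_t|$ is nonincreasing and at most $1$. For $0<\beta_0<\pi$, changing variables and discarding the negative part of the integrand gives

$$\ln(|\Phi_t|J)=\int_0^t\cos\beta\,(1-\cos\beta)\,ds\le\int_0^{\pi/2}\frac{\cos\beta\,(1-\cos\beta)}{\sin\beta}\,d\beta=1-\ln2 .$$

By symmetry and continuity, $|\Phi_t'|\le1+e/2$ for all $\beta_0$ and all $t\ge0$. This proves the Lipschitz bound in orientation. A change of position gives $|x_0||d\beta_0|\le|dx_0|$, so $x(t)$ is $(2+e/2)$-Lipschitz in $x_0$, uniformly in $t$. ∎

## VI. Conclusions

In this paper, we show that no admissible position-dependent headway distance combines exact convergence with an exact Lipschitz motion prediction. For the adaptive headway controller, the unavoidable error is asymptotic to $C_\kappa L^{-\kappa}$, and adding two points to the convex hull of the trajectory attains it. A spiral headway point removes the conflict while keeping linear reference dynamics and global convergence.

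The lower bounds concern the worst case, which occurs when the goal is nearly behind the robot. They do not apply to designs that exclude such states or switch controllers there. The constant $C_\kappa$ is asymptotic, and the exact value of $E^*(L)$ at moderate $L$ remains open.

## Appendix: Proofs

### A. Proof of Lemma 1

By (1), $\gamma$ is strictly increasing in $(0,\pi)$. Eliminating $v$ from (1) gives

$$(1+p)\dot\varepsilon=-p|h|\cos\gamma+\omega\,\partial_\theta\varepsilon .$$

Divide by $(1+p)\varepsilon\omega=(1+p)|h|\sin\gamma$. Since $-1<p\le\kappa$ implies $p/(1+p)\le\alpha$, for $\gamma\le\pi/2$ we obtain

$$\frac{d\ln\varepsilon}{d\gamma}=-\frac p{1+p}\cot\gamma+\frac{\partial_\theta\varepsilon}{\varepsilon(1+p)}\ \ge\ -\alpha\cot\gamma-Q .$$

Thus $e^{Q\gamma}\varepsilon\sin^\alpha\gamma$ is nondecreasing, which gives the bound.

If the turning point is never reached, the bound holds for all time. Since $h\to0$, we have $\limsup\varepsilon=\limsup|x|\le\eta$. The right side of the bound is then at most $\eta$. ∎

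### B. Proof of Lemma 2

We have $h_0=r+\varepsilon_0e^{i\delta}$, so $\phi=\arg h_0$ lies in $(0,\delta)$ and $\gamma_0=\delta-\phi\in(0,\pi/2)$. The imaginary parts of $h_0e^{-i\delta}$ and $h_0e^{-i\phi}$ give

$$|h_0|\sin\gamma_0=r\sin\delta,\qquad r\sin\phi=\varepsilon_0\sin\gamma_0 .$$

From the state $(r,0)$, (1) gives $\gamma\equiv0$, $\omega=0$ and $v=-|h|/(1+p)<0$. Hence $\operatorname{conv}\Gamma(r,0)\subseteq(-\infty,r]$.

On this half-line, the $1$-Lipschitz function $y\mapsto\operatorname{Im}(ye^{-i\phi})$ is at least $-r\sin\phi=-\varepsilon_0\sin\gamma_0$. At $x_c=e^{i\phi}(|h_c|-i\varepsilon_c)$, it equals $-\varepsilon_c$. The distance bound follows. ∎

### C. Proof of Lemma 3

Direct differentiation gives

$$\frac d{d\gamma}\ln\frac{\sin\gamma}{D+\cos\gamma}=\frac1{D\sin\gamma},\qquad\frac d{d\gamma}\ln(D+\kappa\cos\gamma)=-\frac{\kappa\sin\gamma}D .$$

Using $D^2-\kappa^2\cos^2\gamma=1-\kappa^2$, we obtain

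$$\frac{Y'}Y=\frac\kappa{1-\kappa^2}\left(\frac1{D\sin\gamma}-\frac{\kappa^2\sin\gamma}D-\kappa\cot\gamma\right)=\frac{\kappa(D-\kappa\cos\gamma)}{(1-\kappa^2)\sin\gamma}=\frac1f .$$

Hence $|h|Y(\gamma)$ is constant up to the turning point. Since $Y(\pi/2)=\kappa/\sqrt{1-\kappa^2}=1/b(\pi/2)$, this constant is $\varepsilon_c$. Also $w(\pi/2)=Y(\pi/2)\zeta$, so (5) gives the formula for $x_c$.

The asymptotics follow from $D(0)=1$ and $f'(0)=1/\alpha$. Finally, $Y''=Y(1-f')/f^2$ is negative near $0$ because $1/\alpha>1$. ∎

### D. Proof of Lemma 4

We have $b'=-\kappa b\sin\gamma/D$ and $0<b\le1/\alpha$. Hence $f'=b'\sin\gamma+b\cos\gamma\le1/\alpha$, and the variational equation gives the first claim.

The function $w$ is smooth and periodic. For two solutions $\gamma$ and $\tilde\gamma$, therefore,

$$e^{-t}|w(\gamma(t))-w(\tilde\gamma(t))|\le Ce^{-t}\min\{1,\ e^{t/\alpha}|\gamma_0-\tilde\gamma_0|\}\le C|\gamma_0-\tilde\gamma_0|^\alpha,$$

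where we used $\min\{1,s\}\le s^\alpha$. This proves Hölder continuity.

For $0<\gamma_0<\pi$, the angle $\gamma(t)$ increases within $(0,\pi)$, where $b$ is decreasing. Thus

$$\frac{\partial\gamma(t)}{\partial\gamma_0}=\frac{f(\gamma(t))}{f(\gamma_0)}\le\frac{\sin\gamma(t)}{\sin\gamma_0}\le\frac1{\sin\min\{\gamma_0,\pi/2\}} .$$

This bound is uniform in $t$ and extends to $\gamma_0=\pi$ by continuity, which proves the last claim. ∎

### E. Proof of Lemma 5

For $\gamma_0=0$, the formula holds because $W(0)=[0,w(0)]$.

For $0<\gamma_0\le\pi/2$, let $y(t)=e^{-t}w(\gamma(t))$. By (1), away from the turning point, $\dot y$ is a positive multiple of $-(1+i\tan\gamma)$. Hence $\operatorname{Re}y$ decreases to $0$. By (5), $\operatorname{Im}y\le0$.

The curve consists of a backward arc from $w(\gamma_0)$ to $Y(\gamma_0)\zeta$, followed by the forward arc $Y(\gamma_0)Z$. Here $Z=b(\pi/2)W(\pi/2)$ is a fixed arc from $\zeta$ to $0$. Set $\sigma=\max_{y\in Z}\langle\nu,y\rangle\ge0$. On each arc, the derivative of $\langle\nu,y\rangle$ has the sign of $-\nu_1-\nu_2\tan\gamma$.

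- If $\nu_2\le0$, this expression is nondecreasing on each arc. Each maximum is then at an endpoint, and $\sigma=\max\{0,\langle\nu,\zeta\rangle\}$.
- If $\nu_2>0\ge\nu_1$, then $\langle\nu,y\rangle\le0$ on the whole curve. The maximum is $0$, attained at the goal, and $\sigma=0=\max\{0,\langle\nu,\zeta\rangle\}$.
- If $\nu_1,\nu_2>0$, then $\langle\nu,y\rangle$ decreases on the backward arc. On $Z$, it is at most $\nu_1\operatorname{Re}\zeta\le\nu_1/\kappa$.

In each case, the stated formula follows. ∎
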